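# Federated Learning Over the Air Under Arbitrary Interference: Hardy's Inequality Determines the Achievable Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for analog over-the-air federated learning usually assume a statistical model of the interference. Median anchored clipping suggests that no model is needed, because the entries of one received vector indicate how far that vector can be trusted. We determine what can be guaranteed when the interference is arbitrary, adaptive and unbounded, and is ignorant only of the current round's randomness. Give each interference vector a weight $J(\xi)\ge0$, and require the server to finish training within a budget of accumulated weight. For an equalized channel and mildly regular $J$, the least budget is $\Theta(\mathsf H(J)\,d^2L\Delta/\varepsilon^4)$. Here $d$ is the dimension, $L$ the smoothness, $\Delta$ the initial gap, $\varepsilon$ the target gradient norm, and $\mathsf H(J)$ the best constant in Hardy's inequality with weight $J$. The characterization extends to finite-variance fading for Lipschitz measures of noise size above a floor. As applications, a self-tuned form of median anchored clipping converges at a speed set by the median absolute deviation of the interference, and in high dimension a single receiver attains the Fisher information of each round's empirical noise distribution, up to a constant.

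## I. Introduction

Over-the-air federated learning (OTA FL) uses the superposition of radio signals to average the clients' gradients in one transmission. The server also receives all the interference in the band. This interference is often impulsive. Under the symmetric $\alpha$-stable ($S\alpha S$) model, the convergence bounds for plain and adaptive gradient methods worsen as the tail becomes heavier [2], [3].

Li, Chen, Chong, Das, Quek and Yang [1] proposed median anchored clipping (MAC), which clips the received entries around their median. In their experiments, training is largely insensitive to the tail index, the noise scale and the threshold. Their analysis assumes independent $S\alpha S$ entries, replaces the fading by its mean, and approximates the median by an average.

Other approaches also fix a noise class in advance. Variance reduction has been studied for heavy-tailed gradient and channel noise [4]. Symmetry or near-symmetry allows rates better than those available under moment bounds alone [5], [6]. Noise with a fixed law and an atom at zero can be handled, but in general only with a list of candidate outputs [7]. Shared random rotations have been used to scramble unknown interference in non-coherent aggregation [8].

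We ask which guarantees can hold for all interference sequences at once. With noise of norm $\sigma$, gradient descent needs about $L\Delta\sigma^2/\varepsilon^4$ rounds, so each round is worth $1/\sigma^2$. Norm clipping measures the noise by its length, and MAC measures it by its spread around the median. Which measures can replace $\sigma$ in this bound? The answer is that a weight $J$ can serve as the worth of a round exactly when
$$\int J\varphi^2\le C\int\|\nabla\varphi\|^2\quad\text{for all test functions }\varphi,$$
subject to the regularity conditions stated below. Hardy's inequality thus plays the role that Kraft's inequality plays for code lengths.

Several ingredients are classical. Integration by parts and superharmonic functions underlie the shrinkage theory of Brown [9] and Stein [10]. Fisher information governs nonlinear stochastic approximation [11] and adaptive location estimation [12]. Rates that depend on the realized sequences appear in communication over individual channels [13]. Our converse builds on the hidden-chain method of [14], [15]. Low-dimensional hard instances for exact gradients appear in [16], [17] and in work cited in [16]. We know of no earlier characterization of the optimization rates achievable on individual noise sequences.

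The contributions are as follows.

- We characterize the achievable weights, with upper and lower bounds that match up to constants (Theorems 1 and 2). The converse covers every server and every power-constrained linear precoder common to the clients.
- We give an explicit variant of MAC that converges under fading with no moment, symmetry or independence assumption on the entries of the interference (Theorem 3).
- We construct one receiver that is valid for all interference and, as $d\to\infty$, is order-optimal for every i.i.d. noise law of finite Fisher information (Theorem 4).

## II. System Model

### A. Setting

A server and $N$ clients seek a stationary point of $f=\frac1N\sum_{n=1}^N f_n$ on $\mathbb R^d$. The Euclidean and operator norms are both written $\|\cdot\|$. The letters $c,C$ denote positive universal constants, and subscripts indicate further dependence.

### B. Model Training Over the Air

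In round $k$ the server broadcasts $w_k$. It also draws a $d\times d$ precoder $A_k$, shared with the clients, whose conditional law given the past and $w_k$ satisfies the power constraint $\mathbb E\|A_k\|^2\le1$. It receives
$$y_k=A_kg_k+\xi_k,\qquad g_k=\frac1N\sum_{n=1}^Nh_{n,k}\nabla f_n(w_k).\tag{1}$$
The fading coefficients $h_{n,k}$ are i.i.d. with unit mean and finite variance. The channel is *equalized* if $h_{n,k}\equiv1$.

An *interferer* chooses $\xi_k\in\mathbb R^d$ by any randomized rule. It may use the objectives, $w_k$ and all earlier rounds, but it does not see $A_k$ or the current fading. The model of [1] is the case $A_k=I$ with i.i.d. $S\alpha S$ entries.

### C. Training Performance Without a Noise Model

An unrestricted interferer can block training forever. The server therefore chooses its own stopping round $K\le\infty$, and outputs $\hat w$ if it stops.

**Definition 1.** A server is *sound* if, for all objectives satisfying Assumptions 1–3 below and all interferers,
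$$\mathbb E\big[\|\nabla f(\hat w)\|^2\,\mathbf 1\{K<\infty\}\big]\le\varepsilon^2.\tag{2}$$
A *weight* is a Borel function $J:\mathbb R^d\to[0,\infty)$. Its *budget* is
$$\mathsf B(J)=\inf_{\text{sound servers}}\ \sup_{\text{objectives, interferers}}\ \mathbb E\sum_{k\le K}J(\xi_k).$$

By Markov's inequality, a server with budget $B$ stops before the accumulated weight exceeds $10B$, with probability at least $0.9$. The server does not observe $J(\xi_k)$.

**Definition 2.** The *Hardy constant* of $J$ is
$$\mathsf H(J)=\sup_{0\ne\varphi\in C_c^\infty(\mathbb R^d)}\frac{\int J\varphi^2}{4\int\|\nabla\varphi\|^2}.$$

For a density $p=\varphi^2$, the denominator is the Fisher information $I(p)=4\int\|\nabla\sqrt p\|^2$.

## III. Receivers From Hardy's Inequality

### A. Proposed Method

**Definition 3.** A *safe field* is a bounded Borel map $\psi:\mathbb R^d\to\mathbb R^d$ whose distributional divergence is a bounded continuous function $D$, with $\|\psi\|^2\le D$ everywhere.

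Set
$$\lambda=\sqrt{d(d+1)},\qquad \eta=\frac{\varepsilon^2}{4L\lambda},\qquad \Lambda=\frac{16\lambda^2L\Delta}{\varepsilon^4}.$$

**Algorithm 1.** Given a safe field with $D\le\Lambda$, start at $w_1=0$ and repeat three steps.

1. *Scrambling.* Use $A_k=a_kU_k$. Here $U_k$ is a Haar orthogonal matrix and $a_k$ is an independent Gamma variable with shape $d$ and rate $\lambda$, so that $\mathbb Ea_k^2=1$.
2. *Update.* Set $w_{k+1}=w_k-\eta U_k^\top\psi(y_k)$.
3. *Stopping.* With probability $D(y_k)/\Lambda$, stop and output $w_k$.

MAC supplies the main explicit example. Let $\operatorname{med}(y)$ be the $\lceil d/2\rceil$-th smallest entry of $y$. With $m=\lfloor d/2\rfloor+1$, let $\operatorname{MAD}(y)$ be the $m$-th smallest of the numbers $|y_i-\operatorname{med}(y)|$. Define
$$\psi^{\rm MAC}_i(y)=\frac{m-3}{d}\cdot\frac{\operatorname{clip}\big(y_i-\operatorname{med}(y),\operatorname{MAD}(y)\big)}{(\operatorname{MAD}(y)+\rho)^2},\tag{3}$$
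where $\operatorname{clip}(x,t)=\operatorname{sgn}(x)\min(|x|,t)$ and $\rho>0$. Compared with [1], the threshold is read from the received vector, the median is not added back, and rounds with a large spread are down-weighted.

### B. Convergence Analysis

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** $\|\nabla f_n(w)\|\le G$ for all $n$ and $w$.

Throughout, $G^2\ge L\Delta$ and $T=L\Delta/\varepsilon^2$ exceeds a universal constant. Put
$$B_0=\frac{d^2L\Delta}{\varepsilon^4},\quad \nu^2=\frac{\operatorname{Var}(h)G^2}{N},\quad \Gamma^2=G^2+\nu^2,\quad R_*=2\Gamma+\frac{4\Gamma\nu}{\varepsilon}.$$
Note that $\lambda^2/\varepsilon^2\le\Lambda\le32B_0$.

Let $X\in\mathbb R^d$ have density proportional to $e^{-\lambda\|x\|}$. Then $a_kU_kg$ has the law of $\|g\|X$. For a safe field, write $\kappa(\xi,r)=\mathbb ED(\xi+rX)$. The field is *$R$-stable* if
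$$|\kappa(\xi,r)-D(\xi)|\le \frac rR D(\xi)\quad\text{for all }\xi\text{ and }r\ge0.$$
A weight is *$\beta$-regular*, for $0<\beta\le1$, if
$$\mathbb EJ(\xi+rX)\ge\frac{\beta J(\xi)}{1+r^2/\varepsilon^2}\quad\text{for all }\xi\text{ and }r\ge0.$$

A *gauge* is a positive 1-Lipschitz function $\sigma$ on $\mathbb R^d$. Examples are a constant plus the norm, a trimmed norm, or the distance to any nonempty set. If $\sigma\ge\varepsilon$, then $d^2/\sigma^2$ is $\frac12$-regular (Appendix A).

**Lemma 1.** Algorithm 1 is sound in each of the following cases.

(a) $\|g_k-\nabla f(w_k)\|\le\varepsilon/2$ always. In this case
$$\mathbb E\sum_{k\le K}\kappa(\xi_k,\|g_k\|)\big(1+\|g_k\|^2/\varepsilon^2\big)\le2\Lambda.$$

(b) The field is $R_*$-stable. In this case $\mathbb E\sum_{k\le K}D(\xi_k)\le2\Lambda$.

*Proof:* See Appendix B.

**Lemma 2.** Let $d\ge C\log^2T$, and let the $\xi_k$ be i.i.d. with a density $p$ such that $\sqrt p\in H^1(\mathbb R^d)$. Every server that satisfies (2) for this one interferer has
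$$\mathbb EK\ge c\,(G/\Gamma)^2B_0/I(p)$$
on some admissible objective.

*Proof:* See Appendix C.

The main result follows from these two lemmas and the existence of suitable safe fields.

**Theorem 1.** Let the channel be equalized and $d\ge C\log^2T$. Every $\beta$-regular weight satisfies
$$c\,\mathsf H(J)\,\frac{d^2L\Delta}{\varepsilon^4}\ \le\ \mathsf B(J)\ \le\ \frac{512}{\beta^2}\,\mathsf H(J)\,\frac{d^2L\Delta}{\varepsilon^4}.$$
In particular, $J$ has a finite budget if and only if it satisfies Hardy's inequality. The lower bound does not need regularity, and the upper bound holds in every dimension.

*Proof:* See Appendix D.

**Theorem 2.** Allow any finite-variance fading, and let $d\ge C\log^2T$. Let $\sigma$ be a gauge, $J=d^2/\sigma^2$ and $H=\mathsf H(J)$. Then $\mathsf B(J)\ge c(G/\Gamma)^2HB_0$. If $\inf\sigma\ge CHR_*$, then also
$$\mathsf B(J)\le CH(1+H/d)B_0.$$

*Proof:* See Appendix E.

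**Remark 1.** These bounds match whenever $H\le d$ and $\operatorname{Var}(h)\le N$. Adding a constant to $\sigma$ does not increase $H$, so any gauge with $H<\infty$ can be raised to meet the floor.

**Theorem 3.** Allow any finite-variance fading. Let $d\ge10$ and $\rho=CR_*(\log d)^{3/2}/\sqrt d$. Algorithm 1 with the field (3) is sound, and for every interferer
$$\mathbb E\sum_{k\le K}\frac1{(\operatorname{MAD}(\xi_k)+\rho)^2}\le\frac{1024\,dL\Delta}{\varepsilon^4}.$$

*Proof:* See Appendix F.

For a law $P$ on $\mathbb R$, let $I(P)$ be the supremum of $(\int u'dP)^2/\int u^2dP$ over $u\in C_c^1$ with nonzero denominator. This is the usual Fisher information when $P$ has an absolutely continuous density, and is infinite otherwise [18, Theorem 4.2].

**Theorem 4.** There are safe fields $\psi^{(d)}$, depending only on $d$, whose divergences $D^{(d)}$ have the following properties.

(i) For fixed $L,\Delta,G,\nu,\varepsilon$ and all large $d$, Algorithm 1 is sound under fading and $\mathbb E\sum_{k\le K}D^{(d)}(\xi_k)\le64B_0$.

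(ii) For any vectors $\xi^{(d)}\in\mathbb R^d$ whose empirical distributions of entries converge weakly to a probability law $P$,
$$\liminf_{d\to\infty}D^{(d)}(\xi^{(d)})/d\ge I(P)/8.$$

*Proof:* See Appendix G.

**Remark 2.** For i.i.d. entries with law $P$, Fatou's lemma and Wald's identity give $\limsup_d\mathbb EK/d\le512L\Delta/(I(P)\varepsilon^4)$. If $I(P)<\infty$, Lemma 2 shows that a server designed for $P$ gains at most a factor $C(\Gamma/G)^2$. The receiver of Theorem 4 does not know $P$, and its guarantee remains valid when the noise distribution changes in every round.

## IV. Examples

The lower bounds in this section assume $d\ge C\log^2T$ and $\operatorname{Var}(h)\le N$.

**Stable interference.** For i.i.d. $S\alpha S$ entries of scale $\tau$, we have $\operatorname{MAD}(\xi)\le C_\alpha\tau$ with probability at least $1/2$. Theorem 3 gives
$$\mathbb EK\le C_\alpha\, d(\tau+\rho)^2L\Delta/\varepsilon^4\qquad\text{for every }\alpha\in(0,2].$$
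Stable laws have finite Fisher information, so Lemma 2 shows that this is optimal when $\rho\le\tau$. By contrast, $\|\xi\|^2$ is typically of order $d^{2/\alpha}\tau^2$.

**Protected directions.** On an equalized channel, let $\sigma(\xi)=\varepsilon+\operatorname{dist}(\xi,V)$, where $V$ is a subspace of codimension $m$. This gauge ignores all interference inside $V$. For $m\ge3$, the classical Hardy inequality gives $\mathsf H(d^2/\sigma^2)\le d^2/(m-2)^2$. For $m\le2$ the constant is infinite, because functions on $\mathbb R^m$ that equal one on the unit ball can have arbitrarily small Dirichlet energy. Three protected directions therefore give a finite budget and two do not. This is the threshold of Stein's phenomenon.

**A minority of clean entries.** Let $4/d\le q\le1/2$, and let $J$ indicate that at least $qd$ entries lie in $[-\tau,\tau]$, at unknown positions. Gaussian entries with standard deviation $c\tau/q$ show that $\mathsf H(J)\ge c\tau^2/(q^2d)$. The zero-anchored field of Lemma 4 in Appendix A, with $m=\lceil qd\rceil$ and $\rho=\tau$, has $D\ge cq^2dJ/\tau^2$. Hence, for $\tau\ge Cq^{-2}R_*(\log d)^{3/2}/\sqrt d$, the number of such rounds needed is $\Theta(d\tau^2L\Delta/(q^2\varepsilon^4))$. All other rounds may be arbitrary.

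## V. Conclusion

Hardy's inequality decides which convergence guarantees analog OTA FL can offer without a noise model. The median absolute deviation satisfies the criterion, which gives a rigorous basis for median anchoring.

The results have limits. They concern common linear precoding of the current gradients. Under fading they require a floor on the noise scale, and we do not show that this floor is the smallest possible. Theorem 4 is asymptotic in $d$. Finally, the proofs use Haar rotations, and we have not analyzed cheaper structured transforms.

## References

[1] J. Li, Z. Chen, K. F. E. Chong, B. Das, T. Q. S. Quek, H. H. Yang, "Robust federated learning over the air: Combating heavy-tailed noise with median anchored clipping," WiOpt 2025; arXiv:2409.15100.

[2] H. H. Yang, Z. Chen, T. Q. S. Quek, H. V. Poor, "Revisiting analog over-the-air machine learning: The blessing and curse of interference," arXiv:2107.11733.

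[3] C. Wang et al., "Adaptive federated learning over the air," arXiv:2403.06528.

[4] S. Zhao, Y. Liu, "Federated learning with heavy-tailed gradient noise and communication noise: a variance-reduction based algorithm," arXiv:2606.22466.

[5] N. Puchkin, E. Gorbunov, N. Kutuzov, A. Gasnikov, "Breaking the heavy-tailed noise barrier in stochastic optimization problems," arXiv:2311.04161.

[6] A. Armacki, D. Bajovic, D. Jakovetic, S. Kar, "Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization," arXiv:2507.09093.

[7] I. Diakonikolas, S. Karmalkar, J. Park, C. Tzamos, "First order stochastic optimization with oblivious noise," arXiv:2408.02090.

[8] N. Michelusi, "Interference-robust non-coherent over-the-air computation for decentralized optimization," arXiv:2602.12426.

[9] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, 1971.

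[10] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, 1981.

[11] B. T. Polyak, Ya. Z. Tsypkin, "Adaptive estimation algorithms: convergence, optimality, stability," *Autom. Remote Control*, 1979.

[12] C. J. Stone, "Adaptive maximum likelihood estimators of a location parameter," *Ann. Statist.*, 1975.

[13] Y. Lomnitz, M. Feder, "Communication over individual channels," *IEEE Trans. Inf. Theory*, 2011.

[14] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[15] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[16] H. Zhou, C. Liu, T. Suzuki, "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689.

[17] W. Ou, "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

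[18] P. J. Huber, *Robust Statistics*, Wiley, 1981.

[19] B. Simon, "Schrödinger semigroups," *Bull. Amer. Math. Soc.*, 1982.

[20] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[21] M. Ledoux, "A simple analytic proof of an inequality by P. Buser," *Proc. Amer. Math. Soc.*, 1994.

## Appendix

### A. Prerequisites

By density and Fatou's lemma, $\int J\varphi^2\le4\mathsf H(J)\int\|\nabla\varphi\|^2$ holds for all $\varphi\in H^1$. The score of $\xi+rX$ has length $\lambda/r$, so
$$\mathbb EJ(\xi+rX)\le\mathsf H(J)\lambda^2/r^2.\tag{4}$$

For $J=d^2/\sigma^2$ with $\sigma$ a gauge, Jensen's inequality and $\mathbb E\|X\|\le1$ give $\mathbb EJ(\xi+rX)\ge d^2/(\sigma(\xi)+r)^2$. This proves $\frac12$-regularity when $\sigma\ge\varepsilon$. With $r=\sigma(\xi)$ in (4), it also gives $\mathsf H(J)\ge1/8$.

Every safe field satisfies $\mathsf H(D)\le1$, because
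$$\int D\varphi^2=-2\int\varphi\langle\psi,\nabla\varphi\rangle\le2\Big(\int D\varphi^2\Big)^{1/2}\Big(\int\|\nabla\varphi\|^2\Big)^{1/2}.$$

We use the Allegretto–Piepenbrink theorem [19, Theorem C.8.1]: if $V$ is bounded and $\int V\varphi^2\le\int\|\nabla\varphi\|^2$ on $C_c^\infty$, then $-\operatorname{div}\nabla\phi=V\phi$ has a nonzero nonnegative solution on $\mathbb R^d$. By interior estimates and Harnack's inequality on unit balls [20, Chapters 8–9], this solution is positive, lies in $W^{2,p}_{\rm loc}$ for all finite $p$, and has $\nabla\phi/\phi$ bounded.

**Lemma 3.** Let $|\cdot|$ be the $\ell_2$ or $\ell_\infty$ norm, and $\mu=(\mathbb E|X|^3)^{1/3}$. Let $s\ge\rho>0$ be 2-Lipschitz for $|\cdot|$, with $\mathsf H(d^2/s^2)\le A$. A safe field with $D=a/s^2+b\rho/s^3$ and $0\le b\le2a$ is $R$-stable for $R=c\rho/(\mu+A\mu^3)$.

*Proof:* We have $a/s^2\le D\le3a/s^2$. Write $s_0=s(\xi)$. Treating $|x|\le s_0/4$ and $|x|>s_0/4$ separately gives
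$$|D(\xi+x)-D(\xi)|\le CD(\xi)\frac{|x|}{s_0}+D(\xi+x)\Big(\frac{4|x|}{s_0}\Big)^3.$$
Apply Hardy's inequality to $\varphi(\xi+rx)=|x|^{3/2}e^{-\lambda\|x\|/2}$. Since $\mu\ge1/(2\sqrt d)$,
$$\mathbb E\frac{|X|^3}{s(\xi+rX)^2}\le\frac{A(18\mu+2\lambda^2\mu^3)}{d^2r^2}\le\frac{CA\mu^3}{r^2}.$$
Taking $x=rX$ in the first display gives $|\kappa(\xi,r)-D(\xi)|\le C(\mu+A\mu^3)rD(\xi)/s_0$. ∎

**Lemma 4.** Let $d\ge2$, and let the anchor $o(y)$ be $\operatorname{med}(y)$ or $0$. Let $t(y)$ be the $m$-th smallest of the numbers $|y_i-o(y)|$, and $s=t+\rho$. Put $m'=m-3$ for the median anchor and $m'=m-2$ for the zero anchor. If $m'\ge\max(1,\theta d)$, then
$$\psi_i=\frac{m'}d\,\frac{\operatorname{clip}(y_i-o,t)}{s^2}\quad\text{is safe, with}\quad D=\frac{m'}d\Big(\frac{m'}{s^2}+\frac{2\rho}{s^3}\Big)\le\frac d{\rho^2}.$$
It is $R$-stable for $R=c\theta^2\rho\sqrt d/(\log d)^{3/2}$.

*Proof:* The field is bounded and Lipschitz, so it suffices to compute its divergence away from ties. Omit the factor $m'/d$. The contributions to the divergence are:

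- $0$ from the median entry, if it is the anchor;
- $0$ from each entry with $|y_i-o|>t$;
- $1/s^2$ from each of the $m'+1$ other entries with $|y_i-o|<t$;
- $1/s^2-2t/s^3=-1/s^2+2\rho/s^3$ from the entry with $|y_i-o|=t$.

Their sum gives the formula for $D$. Moreover, $\|\psi\|^2\le m'^2/(ds^2)\le D$.

Since $D\ge\theta^2d/s^2$ and $\mathsf H(D)\le1$, Lemma 3 applies with the $\ell_\infty$ norm and $A=d/\theta^2$. The vector $X$ is an independent radius of bounded third moment times a uniform unit vector, so $\mu\le C\sqrt{(\log d)/d}$. ∎

### B. Proof of Lemma 1

Fix $\xi$ and $g$, and put $r=\|g\|$ and $v=U^\top\psi(\xi+aUg)$. We claim that
$$\mathbb Ev=\kappa(\xi,r)\,g/\lambda,\qquad\mathbb E\|v\|^2\le\kappa(\xi,r).\tag{5}$$
The inequality follows from safety. Replacing $U$ by $UO$, for orthogonal $O$ with $Og=g$, shows that $\mathbb Ev$ is a multiple of $g$. For $r>0$, integration by parts against $e^{-\lambda\|x\|}$ gives
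$$\lambda\,\mathbb E\big\langle X/\|X\|,\psi(\xi+rX)\big\rangle=r\,\mathbb E\operatorname{div}\psi(\xi+rX).\tag{6}$$
The left side is $\lambda\langle g/r,\mathbb Ev\rangle$, which proves (5).

In case (a), condition on the past, $\xi_k$ and $g_k$. Put $\kappa_k=\kappa(\xi_k,\|g_k\|)$ and $\bar g_k=g_k$.

In case (b), condition on the past and $\xi_k$ only. Abbreviate $\kappa=\kappa(\xi_k,\|g_k\|)$, $D=D(\xi_k)$ and $\nabla f=\nabla f(w_k)$. Put $\kappa_k=\mathbb E\kappa$ and $\bar g_k=\mathbb E[\kappa g_k]/\kappa_k$, with $\bar g_k=\nabla f$ if $\kappa_k=0$. Stability gives $\kappa_k\ge(1-\Gamma/R_*)D\ge D/2$. Since $g_k$ is unbiased,
$$\kappa_k\|\bar g_k-\nabla f\|=\big\|\mathbb E[(\kappa-D)(g_k-\nabla f)]\big\|\le\frac{D\Gamma\nu}{R_*}\le\frac{\kappa_k\varepsilon}2.$$

In both cases $\|\bar g_k-\nabla f\|\le\varepsilon/2$, so $2\langle\nabla f,\bar g_k\rangle\ge\|\nabla f\|^2+\|\bar g_k\|^2-\varepsilon^2/4$. By smoothness and (5), the conditional mean of $f(w_k)-f(w_{k+1})$ is at least
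$$\frac{\eta\kappa_k}\lambda\langle\nabla f,\bar g_k\rangle-\frac{L\eta^2\kappa_k}2\ge\frac{\eta\kappa_k}{2\lambda}\Big(\|\nabla f\|^2+\|\bar g_k\|^2-\frac{\varepsilon^2}2\Big).$$

The conditional stopping probability is $\kappa_k/\Lambda$, so $\mathbb E\sum_{k\le K}\kappa_k=\Lambda\,\mathbb P(K<\infty)\le\Lambda$. The event $\{k\le K\}$ is determined before round $k$. Telescoping up to $\min(K,n)$ and letting $n\to\infty$ therefore gives
$$\mathbb E\sum_{k\le K}\kappa_k\big(\|\nabla f(w_k)\|^2+\|\bar g_k\|^2\big)\le\frac{2\lambda\Delta}\eta+\frac{\varepsilon^2\Lambda}2=\varepsilon^2\Lambda.$$
The left side of (2) equals $\Lambda^{-1}\mathbb E\sum_{k\le K}\kappa_k\|\nabla f(w_k)\|^2$, so the server is sound. The two bounds on the sums give (a), and $\kappa_k\ge D(\xi_k)/2$ gives (b). ∎

### C. Proof of Lemma 2

We build an objective that forces the server to learn $\Theta(T)$ keys in sequence, each of $\Theta(d)$ bits. The keys reuse the same coordinates, as the digits of a binary counter do.

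*1) The objective.* Take a complete binary tree of height $\ell_*\ge1$, with leaves at level $0$. Write $u0,u1$ for the children of $u$, and regard the root as a left child. Set $T_0=2^{\ell_*}$ and $r_\ell=2^{\ell/2}$.

Each level has two blocks of coordinates, one shared by all its left children and one by all its right children. All blocks are disjoint. They have size $\lfloor d/4\rfloor$ at level $0$ and size $m_*=\lfloor d/(4\ell_*)\rfloor$ at higher levels.

A node $u$ at level $\ell$, whose block has size $m$, receives an independent uniform key $v_u\in\{\pm m^{-1/2}\}^m$. Let $z_u$ be that block of $w$, divided by $r_\ell$. Let $S(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Note that $S'^2\ge\min(S,1-S)$. Define
$$b_u=S(2-4\|z_u-v_u\|),\qquad Q_u=S(5-\|z_u\|)\big(\|z_u-v_u\|^2-36\big)\in[-36,0].$$
For a leaf put $F_u=Q_u$. At level $\ell\ge1$ put
$$F_u=(1-b_{u0})F_{u0}+b_{u0}\big(F_{u1}-M_{\ell-1}-r_{\ell-1}^{7/4}\big)+r_\ell b_{u1}Q_u,\tag{7}$$
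where $M_0=36$ and $M_\ell=2M_{\ell-1}+r_{\ell-1}^{7/4}+36r_\ell$. Then $-M_\ell\le F_u\le0$ and $M_\ell\le Cr_\ell^2$. The function $F_u$ depends only on the block of $u$ and on lower levels.

Let $\Pi$ be the sum over all blocks of $r_\ell\int_0^{\|z\|}S(t-2)\,dt$, where $z$ is the rescaled block. Set $F=F_{\rm root}+\Pi$.

Number the nodes in post-order: left subtree, right subtree, then the node. Let $F^{(j)}$ be $F$ with $b_u$ replaced by $0$ for all $u\ge j$.

**Lemma 5.**

(i) $F(0)-\inf F\le CT_0$, the gradient $\nabla F$ is $C$-Lipschitz, and $\|\nabla F\|,\|\nabla F^{(j)}\|\le C\sqrt{T_0}$.

(ii) $\|\nabla F(w)\|\ge c$ whenever $b_{\rm root}(w)<1$.

(iii) $F^{(j)}$ depends only on $v_1,\dots,v_j$. If $b_u(w)=0$ for all $u\ge j$, then $\nabla F(w)=\nabla F^{(j)}(w)$.

(iv) For a leaf $j$, the key $v_j$ enters $F^{(j)}$ only through a term $\langle v_j,\Phi(w)\rangle$, where $\Phi$ is $C$-Lipschitz and depends only on earlier keys.

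*Proof of (i):* Differentiate along a direction $x$ whose level-$k$ part has norm $x_k$. Let $u'$ range over the children of $u$. By (7),
$$|\partial F_u|\le\max_{u'}|\partial F_{u'}|+Cr_\ell(x_{\ell-1}+x_\ell).$$
Hence $|\partial F_u|\le C\sum_{k\le\ell}r_kx_k\le Cr_\ell\|x\|$. Almost everywhere,
$$|\partial^2F_u|\le\max_{u'}|\partial^2F_{u'}|+C\frac{x_{\ell-1}}{r_{\ell-1}}\sum_{k<\ell}r_kx_k+C(x_{\ell-1}+x_\ell)^2.$$
Summing over levels bounds this by $C\sum_{k\le l}2^{(k-l)/2}x_kx_l\le C\|x\|^2$. The same bounds hold when some $b_u$ are replaced by zero. Finally, $\Pi\ge0=\Pi(0)$, the gradient $\nabla\Pi$ is $C$-Lipschitz, and $\|\nabla\Pi\|^2\le2\ell_*+2$.

*Proof of (ii):* If $b_u<1$, then $\|z_u-v_u\|>1/4$. Let $e_u$ be the unit vector along $z_u-v_u$ in the block of $u$. It has positive inner product with $z_u$ when $\|z_u\|>1$. Thus, along $e_u$,
$$\partial b_u\le0,\qquad\partial Q_u\ge0,\qquad\partial\Pi\ge0,\qquad\partial(r_\ell Q_u+\Pi)\ge\tfrac12.\tag{8}$$
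The last bound comes from $Q_u$ if $\|z_u\|\le4$, and from $\Pi$ otherwise.

Fix a small $\gamma\le1/2$. We prove the following by induction on the level. If $b_u<1$, there is a unit vector $e$, equal to $e_u$ or supported in a block of lower level, such that
$$\partial_e(F_u+\Pi)\ge\gamma-C\gamma^2\sum_{k<\ell}r_k^{-1/2}.$$
If $u$ is a leaf or $b_{u1}=1$, take $e=e_u$ and use (8). Otherwise write $r=r_{\ell-1}$ and $\zeta=\min(b_{u0},1-b_{u0})$.

Suppose $\zeta\ge\gamma^2r^{-3/2}$, and take $e=e_{u0}$. In the derivative of (7), the factor $\partial_eb_{u0}\le-4\sqrt\zeta/r$ multiplies a quantity that is at most $-r^{7/4}$. All other terms are nonnegative by (8). So the derivative is at least $4\gamma$.

Suppose instead $\zeta<\gamma^2r^{-3/2}$. Let $u'$ be the child with coefficient $1-\zeta$ in (7). In either case $b_{u'}<1$, so the induction supplies a direction $e$ for $u'$. The terms containing $\partial_eb_{u0}$ or $\partial_eb_{u1}$ vanish unless $e=e_{u'}$, and are then nonnegative by (8). Replacing the convex combination of $\partial_eF_{u0}$ and $\partial_eF_{u1}$ by $\partial_eF_{u'}$ costs at most $C\zeta r\le C\gamma^2r^{-1/2}$.

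This completes the induction. The series converges, so a small universal $\gamma$ gives $\|\nabla F\|\ge\gamma/2$.

*Proof of (iii) and (iv):* Expand (7). For $u>1$, the coefficient of $Q_u$ contains the factor $b_{u-1}$ of its predecessor. Indeed, the predecessor of an internal node is its right child, and the predecessor of a leaf $a10\cdots0$ is $a0$. So $F^{(j)}$ contains no $Q_u$ with $u>j$. Since $\nabla b_u=0$ wherever $b_u=0$, (iii) follows.

For a leaf $j$, the coefficient $W$ of $Q_j$ in $F^{(j)}$ is a product of factors $b_u$ with $u<j$, at most one per level. Thus $\|\nabla W\|\le C\sum_\ell r_\ell^{-1}\le C$. Since $\|v_j\|=1$, (iv) holds with $\Phi=-2W\,S(5-\|z_j\|)z_j$. ∎

Let $C_1$ be the smoothness constant in (i). Give every client the objective
$$f(w)=\frac{a^2C_1}{L}\,F\Big(\frac{Lw}{aC_1}\Big),\qquad a=C\varepsilon,$$
where $a$ is large enough that (ii) gives $\|\nabla f\|\ge4\varepsilon$. Choose $T_0$ between $cT$ and $2cT$, with $c$ small enough for Assumptions 1–3. Define $f^{(j)}$ by the same scaling, and evaluate $b_u$ at the scaled point from now on.

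If $b_u(w)>0$, the cosine of the angle between $z_u$ and $v_u$ exceeds $\sqrt3/2$. For fixed $w$, Hoeffding's inequality therefore gives
$$\mathbb P(b_u(w)>0)\le e^{-3m/8}.\tag{9}$$

With identical clients, fading multiplies $A_k$ by a scalar of second moment $\Gamma^2/G^2$. Revealing this scalar and rescaling reduces the problem to an equalized channel with Fisher information $I=(\Gamma/G)^2I(p)$. We keep the name $p$ for the rescaled density.

We describe the server by its conditional kernels given the transcript of points, precoders and replies. These kernels do not depend on the keys. After stopping, let the server keep querying $\hat w$ with precoder $0$.

*2) An ideal process.* Run the server in stages $j=1,2,\dots$, answering with $f^{(j)}$ during stage $j$ and with $f$ after the last stage.

To define the end of stage $j$, condition on the earlier keys and on the transcript at its start. Consider the experiment that answers with $f^{(j)}$ forever. Let $\mathcal L_t$ be the ratio of posterior to prior mass of the true key $v_j$ after $t$ rounds of this experiment. The stage ends after the first round with $\mathcal L_t>e^{m/8}$, where $m$ is the length of $v_j$. Earlier stages use only earlier keys, so $v_j,v_{j+1},\dots$ are still independent and uniform when stage $j$ starts.

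Call round $k$ *premature* if it belongs to a stage $j$ and $b_u(w_k)>0$ for some $u\ge j$. Later keys are independent of the query, so (9) applies to them. For $u=j$, the stage is still running only if the current ratio is at most $e^{m/8}$, which multiplies the bound (9) by at most that factor. Summing over nodes gives
$$\mathbb P(\text{round }k\text{ is premature})\le\delta:=4T_0e^{-m_*/4}.\tag{10}$$

*3) Leaf stages are long.* Write $\mathfrak h^2(p_0,p_1)=\int(\sqrt{p_0}-\sqrt{p_1})^2$. Let $\mathcal I=4\int\nabla\sqrt p\,\nabla\sqrt p^{\top}$, which has trace $I$. Integrating along a segment gives
$$\mathfrak h^2\big(p,p(\cdot-x)\big)\le x^\top\mathcal Ix/4.\tag{11}$$

Consider a bit with prior $(\pi_0,\pi_1)$ and output densities $p_0,p_1$. Bounding relative entropy by $\chi^2$ and then using Cauchy–Schwarz, its mutual information with the output is at most
$$\pi_0\pi_1\int\frac{(p_0-p_1)^2}{\pi_0p_0+\pi_1p_1}\le\mathfrak h^2(p_0,p_1).$$

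Let $j$ be a leaf. The bits of $v_j$ are independent. So the information that a transcript carries about $v_j$ is at most the sum of the informations about each bit given the others. By Lemma 5(iv), flipping bit $i$ changes the gradient by $\pm2am^{-1/2}\nabla\Phi_i$, and $\|\sum_i\nabla\Phi_i\nabla\Phi_i^\top\|\le C$. The sum of (11) over these changes, after precoding, is at most $C\varepsilon^2I\|A_k\|^2/m$. The chain rule and the power constraint now give
$$\mathbb E\log\mathcal L_t\le Ct\varepsilon^2I/m.$$

Given $v_j$, the process $1/\mathcal L_t$ is a supermartingale starting at $1$. Hence $\log\mathcal L_t$ is a submartingale whose negative part has mean at most $1$. Put $n=cd^2/(I\varepsilon^2)$ with $c$ small. By Doob's inequality, the stage ends within $n$ rounds with probability at most
$$\frac{Cn\varepsilon^2I/m+1}{m/8}\le\frac18.$$

By Markov's inequality, with probability at least $3/4$ fewer than half of the $T_0$ leaf stages end this quickly. Set $K_0=\lfloor nT_0/2\rfloor$. On that event, round $K_0+1$ still belongs to a stage. Therefore, in the ideal process,
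$$\mathbb P\big(b_{\rm root}(w_{K_0+1})>0\big)\le\tfrac14+\delta.\tag{12}$$

*4) Comparison with the real process.* Given the keys and the transcript, the real and ideal reply kernels differ only in premature rounds. Let $\mathfrak h_k^2$ be their squared Hellinger distance. Prematurity is determined before $A_k$ is drawn. So (10), (11) and Lemma 5(i) give
$$\mathcal E:=\mathbb E_{\rm ideal}\sum_{k\le K_0}\mathfrak h_k^2\le CK_0\,\delta\,I\varepsilon^2T_0\le Cd^2T_0^3e^{-m_*/4}.$$
Both $\mathcal E$ and $\delta$ can be made arbitrarily small by enlarging the constant in $d\ge C\log^2T$.

Fix $\theta\in(0,1)$. Consider a hybrid process that uses the real kernels until the running sum of the $\mathfrak h_k^2$ would exceed $\theta$, and the ideal kernels from then on. Its Hellinger affinity with the ideal process is an average of products of one-step affinities, taken under the normalized geometric-mean kernels. Each product is at least $1-\theta/2$. The total variation distance between the hybrid and ideal processes is therefore at most $\sqrt\theta$.

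The hybrid can be coupled with the real process until it switches, and it switches with probability at most $\mathcal E/\theta+\sqrt\theta$. So the real and ideal processes are within $2\sqrt\theta+\mathcal E/\theta$ in total variation. Take $\theta$ small and then $\mathcal E,\delta$ small. The event in (12) then has real probability at most $1/2$.

By (2) and Lemma 5(ii), the server stops with $b_{\rm root}(\hat w)=0$ with probability at most $1/16$. Hence $\mathbb P(K\le K_0)\le9/16$, averaged over the keys. For some choice of keys,
$$\mathbb EK\ge\tfrac7{16}(K_0+1)\ge\tfrac7{32}nT_0\ge cB_0/I.\qquad∎$$

### D. Proof of Theorem 1

*Lower bound.* Let $p=\varphi^2$ be a density with $\varphi\in C_c^\infty$, and draw the $\xi_k$ independently from $p$. Since $\{k\le K\}$ is independent of $\xi_k$,
$$\mathbb E\sum_{k\le K}J(\xi_k)=\mathbb EK\int Jp.$$
Apply Lemma 2 and take the supremum over $\varphi$. For every weight and every fading law this gives
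$$\mathsf B(J)\ge c(G/\Gamma)^2\mathsf H(J)B_0.\tag{13}$$

*Upper bound.* If $\mathsf H(J)=\infty$ there is nothing to prove. If $\mathsf H(J)=0$, regularity and (4) force $J=0$. By homogeneity, assume $\mathsf H(J)=1$. Regularity and (4) at $r=\varepsilon$ show that $J$ is bounded.

Let $\phi$ be the positive solution from Appendix A for $V=J/4$. Then $\psi_0=-\nabla\phi/\phi$ is bounded and
$$\operatorname{div}\psi_0=J/4+\|\psi_0\|^2.$$
Put $\psi(y)=\mathbb E\psi_0(y+\varepsilon X)$. Its divergence is bounded and continuous. By regularity and Jensen's inequality,
$$D(y)\ge\beta J(y)/8+\mathbb E\|\psi_0(y+\varepsilon X)\|^2\ge\beta J(y)/8+\|\psi(y)\|^2.$$
So $\psi$ is safe. Identity (6), applied to $\psi_0$, gives $D\le(\lambda/\varepsilon)\sqrt D$, and hence $D\le\lambda^2/\varepsilon^2\le\Lambda$.

A second use of regularity gives $\kappa(\xi,r)(1+r^2/\varepsilon^2)\ge\beta^2J(\xi)/8$. Lemma 1(a) now yields $\mathsf B(J)\le16\Lambda/\beta^2\le512B_0/\beta^2$. ∎

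### E. Proof of Theorem 2

The lower bound is (13). For the upper bound we construct a field whose divergence is exactly proportional to $J$. The first step turns Hardy's inequality into an $L^1$ inequality, adapting Ledoux's smoothing proof of Buser's inequality [21].

Let $Z$ have i.i.d. entries with density $q(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Put
$$\delta=\min\big(\tfrac12,\sqrt{H/d}\big),\qquad\omega=\delta\sigma/\sqrt d,\qquad \mathcal Pu(y)=\mathbb E\,u(y+\omega(y)Z).$$
For fixed $Z$ and $t\in[0,1]$, the map $\Phi_t(y)=y+t\omega(y)Z$ is a $\frac12$-Lipschitz perturbation of the identity. It is therefore a bi-Lipschitz bijection. Its Jacobian determinant is $1+t\langle\nabla\omega,Z\rangle\in[\frac12,\frac32]$, and $\sigma\circ\Phi_t/\sigma\in[\frac12,\frac32]$.

Let $u$ be Lipschitz and compactly supported, with $0\le u\le1$. Then $\mathcal Pu$ has the same properties, and
$$\|\nabla\mathcal Pu\|\le\frac C\omega,\qquad\int\frac{\|\nabla\mathcal Pu\|}\omega\le C\int\frac{\|\nabla u\|}\omega,\qquad\int J|u-\mathcal Pu|\le C\int J\omega\|\nabla u\|.\tag{14}$$

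For the first bound, differentiate the kernel in a unit direction $e$. Its score is
$$-\frac1\omega\sum_ie_i\frac{q'}q(Z_i)-\frac{\partial_e\omega}\omega\sum_i\Big(1+Z_i\frac{q'}q(Z_i)\Big).$$
Each sum has independent centered terms of finite variance, and $|\partial_e\omega|\le d^{-1/2}$. So the score has $L^2$ norm at most $C/\omega$.

The second bound follows from the chain rule and the change of variables $\Phi_1$. For the third, use
$$|u-\mathcal Pu|\le\mathbb E\int_0^1\omega\,|\langle\nabla u\circ\Phi_t,Z\rangle|\,dt.$$
Change variables for fixed $Z$ and $t$, and then apply $\mathbb E|\langle x,Z\rangle|\le\|x\|$.

Hardy's inequality for $\mathcal Pu$ and (14) give
$$\int Ju^2\le2\int J|u-\mathcal Pu|+8H\int\|\nabla\mathcal Pu\|^2\le C\int\Big(J\omega+\frac H\omega\Big)\|\nabla u\|\le\int\sqrt{H'J}\,\|\nabla u\|,$$
where $H'=CH(1+H/d)\ge1$. Given $v\in C_c^\infty$, take $u=\min\{1,(|v|-t)_+/\theta\}$. Integrate over $t>0$ and let $\theta\downarrow0$. This yields
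$$\Big|\int Jv\Big|\le\int\sqrt{H'J}\,\|\nabla v\|.$$

By the Hahn–Banach theorem, the functional $\nabla v\mapsto\int Jv$ extends with norm at most one to $L^1(\sqrt{H'J}\,dy;\mathbb R^d)$. So there is a field $\psi_1$ with $\operatorname{div}\psi_1=J$ and $\|\psi_1\|^2\le H'J$. After a change on a null set, this bound holds everywhere.

The field $\psi_1/H'$ is safe, with $D=J/H'\le d^2/\varepsilon^2\le\Lambda$. By Lemma 3 with the $\ell_2$ norm and $H\ge1/8$, it is $R$-stable for $R=c\inf\sigma/H\ge R_*$. Lemma 1(b) gives $\mathsf B(J)\le2\Lambda H'$. ∎

### F. Proof of Theorem 3

For $d\ge10$ we have $m-3\ge d/4$. By Lemma 4 and the choice of $\rho$, the field (3) is safe and $R_*$-stable, with
$$\frac d{16(\operatorname{MAD}+\rho)^2}\le D\le\frac d{\rho^2}\le\Lambda.$$
Lemma 1(b) and $\Lambda\le32B_0$ give the result. ∎

### G. Proof of Theorem 4

Choose $u_1,u_2,\ldots\in C_c^\infty(\mathbb R)$ that are dense in $C_c^1$ for the $C^1$ norm. Put $e_j=u_j'-u_j^2$. Optimizing over scalar multiples of a test function shows that
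$$\sup_j\int e_j\,dP\ge I(P)/4.\tag{15}$$

Fix an integer $M$. For $j\le M$ let $z_j(y)=d^{-1}\sum_ie_j(y_i)$, and put $z_*=\max_{j\le M}z_j$. Take a smooth partition of unity $\pi_0,\dots,\pi_M$ on $\mathbb R^M$. Let $\pi_0$ be supported in $\{z_*<2/M\}$, and for $j\ge1$ let $\pi_j$ be supported in $\{z_j>\max(1/M,z_*-1/M)\}$. These open sets cover $\mathbb R^M$.

Define $\chi_i(y)=\sum_{j\ge1}\pi_j(z(y))u_j(y_i)$. Then
$$\operatorname{div}\chi=\sum_{j\ge1}\pi_j\sum_iu_j'(y_i)+\mathcal R,\qquad\mathcal R=\sum_{j,l\ge1}\partial_l\pi_j\cdot\frac1d\sum_ie_l'(y_i)u_j(y_i).$$
Thus $|\mathcal R|\le C_M$ and $|\operatorname{div}\chi|\le C_Md$. Every partial derivative of $\operatorname{div}\chi$ is bounded by $C_M$, so $\operatorname{div}\chi$ is $C_M\sqrt d$-Lipschitz. By convexity of the square,
$$\operatorname{div}\chi-\|\chi\|^2\ge d\,(z_*-2/M)_+-|\mathcal R|.$$

*Safety.* The functions $\chi$, $\operatorname{div}\chi$ and $\mathcal R$ vanish outside $\mathcal A=\{z_*\ge1/M\}$. There are $q\in(0,1)$ and $b$, depending only on $M$, such that every $y\in\mathcal A$ has at least $qd$ entries in $[-b,b]$.

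Let $\psi_0$ be the zero-anchored field of Lemma 4 with $m=\lceil qd\rceil$ and $\rho=1$. For large $d$, its divergence satisfies $D_0\ge c_Md/(t+1)^2$, and $t\le b$ on $\mathcal A$. Consequently, everywhere,
$$|\operatorname{div}\chi|\le C_MD_0,\qquad|\mathcal R|\le C_MD_0/d.$$
Put $\psi=\chi/2+\psi_0/4$. Since $\|\psi\|^2\le\|\chi\|^2/2+D_0/8$, for large $d$ we obtain
$$D-\|\psi\|^2\ge\frac d2(z_*-2/M)_++\frac{D_0}{16}.\tag{16}$$
So $\psi$ is safe, and $D\le C_Md$.

*Stability.* We claim that, as $d\to\infty$ and uniformly in $\xi$ and $r$,
$$\mathbb E|\operatorname{div}\chi(\xi+rX)-\operatorname{div}\chi(\xi)|\le o(1)\,rD_0(\xi).\tag{17}$$
For $r\ge d^{1/8}$, this follows from $|\operatorname{div}\chi|\le C_MD_0$ and the stability of $\psi_0$, whose radius tends to infinity.

For $r<d^{1/8}$, the difference at $x=rX$ vanishes unless $\xi$ or $\xi+x$ lies in $\mathcal A$. In that case $t(\xi)\le b+\|x\|$, so $D_0(\xi)\ge c_Md/(1+\|x\|)^2$. The Lipschitz bound shows that the difference is at most $C_Md^{-1/2}\|x\|(1+\|x\|)^2D_0(\xi)$. Its mean is at most $C_Md^{-1/4}rD_0(\xi)$, which proves (17).

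By (16), (17) and the stability of $\psi_0$, the field $\psi$ is $M$-stable for all large $d$.

*Choice of $M$.* Let $M=M(d)\to\infty$ slowly enough that $\psi$ satisfies (16), is $M$-stable, and has $D\le d^{3/2}$. Use the zero field for the finitely many remaining $d$. For fixed problem parameters and large $d$, we have $M\ge R_*$ and $D\le\Lambda$, so Lemma 1(b) gives (i). Under the hypothesis of (ii), $z_j(\xi^{(d)})\to\int e_j\,dP$ for every $j$. Then (15) and (16) give (ii). ∎
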